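# Stepsize adaptation over nonconvex landscapes: the exact price of unknown smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad-Norm converges on smooth nonconvex problems without knowing the smoothness constant $L$. Up to logarithms, the constant in its guarantee is $\Delta/\eta+\sigma+\eta L$, whereas tuned stochastic gradient descent has $\sqrt{L\Delta}$. Here $\Delta$ is the initial gap, $\sigma$ the noise level and $\eta$ a hyperparameter. We determine how far this constant can be improved by any stepsize rule, including randomized rules that use the whole gradient history. A rule that attains $\Delta/\eta$ on flat problems must pay order $\min\{\eta L,\sqrt{\sigma\eta L}\}$ on $L$-smooth ones, even under bounded noise. A new rule attains this trade-off. Consequently, if $L$ is only known to lie in $[L_0,L_1]$, then at high accuracy the best stepsize rule is slower than tuned stochastic gradient descent by a factor of exact order
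$$1+\min\Big\{(L_1/L_0)^{1/2},\ \big(\sigma^2/(L_0\Delta)\big)^{1/3}\Big\}.$$
With restarts this factor is a constant.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and satisfy $F(x_0)-\inf F\le\Delta$. Stochastic gradient descent (SGD) looks for a point with $\|\nabla F(x)\|^2\le\varepsilon$ through the iteration
$$x_{j+1}=x_j-h_jG_j,\tag{1}$$
where $G_j$ is an unbiased estimate of $\nabla F(x_j)$ with variance at most $\sigma^2$. With a stepsize tuned to $L$, order $L\Delta\sigma^2/\varepsilon^2$ iterations suffice for small $\varepsilon$ (Ghadimi and Lan, 2013). No algorithm does better (Arjevani et al., 2023).

When $L$ is unknown, one can restart the method with different guesses, or let a single run choose its own stepsizes. This paper computes the cost of the second option.

### 1.1 Stepsize adaptation and its constant

AdaGrad-Norm takes $h_j=\eta/b_{j+1}$ with $b_{j+1}^2=b_j^2+\|G_j\|^2$. Write the leading term of a convergence guarantee as
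$$\min_{j\le N}\|\nabla F(x_j)\|^2\le \frac{\sigma Q}{\sqrt N}.$$
Tuned SGD has $Q\asymp\sqrt{L\Delta}$. Theorem 2.1 of Ward, Wu and Bottou (2020) gives AdaGrad-Norm, up to logarithms,
$$Q\lesssim \Delta/\eta+\sigma+\eta L.\tag{2}$$
This bound is linear in $L$ instead of $\sqrt L$, and it puts a term $\sigma^2/\sqrt N$ in the rate. Ward et al. expected that the constant could be improved, and asked whether theory could identify the best way to adapt the stepsize. Answering that question requires a lower bound valid for every way of choosing $h_j$ in (1).

### 1.2 Main contributions

Informally, we prove the following.

- **A trade-off for all stepsize rules.** If a rule has $Q\le\Delta/\eta$ at some smoothness level $L_0$, then at level $L$ it has
$$Q\gtrsim\sqrt{L\Delta}+\min\{\eta L,\sqrt{\sigma\eta L}\}.$$
The rule may be randomized and may know $\Delta,\sigma,\varepsilon$ and both candidate levels (Theorem 2.1).
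- **Matching rules.** The trade-off is attained up to universal constants (Theorem 2.2). AdaGrad-Norm, with a suitable $b_0$, attains it up to a logarithm when $\eta L\le\sigma$. This yields the price stated in the abstract (Corollary 2.3).
- **An improvement of (2).** A rule that knows $\sigma$ and $\varepsilon$, but neither $L$ nor $\Delta$, achieves
$$Q^2\lesssim L(\Delta+\sigma\eta)+\sigma^2\log\big(1+\Delta/(\sigma\eta)\big)\qquad\text{as }\varepsilon\to0.$$
Given the first term, the second is necessary for large $\Delta/(\sigma\eta)$, including its logarithm.

### 1.3 Previous work

Faw et al. (2022) and Wang et al. (2023) removed the bounded gradient assumption of Ward et al. Lower bounds are known for particular methods, including untuned SGD (Yang et al., 2023) and AdaGrad (Jiang et al., 2024; Liu, 2026). Liu's Theorem 3.3 shows that $\Delta/\eta$ and $\eta L$, the latter with a logarithm, both occur for AdaGrad under an averaged gradient criterion. These results do not constrain other rules.

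The closest construction is that of Drori and Shamir (2020). They recover the tuned lower bound for stepsizes that are deterministic functions of norms and inner products. We borrow their idea of placing noise in fresh coordinates along which $F$ rises unnoticed. Their function is flat exactly where each step lands, so it needs the step lengths in advance. Ours handles random lengths, and hides the resulting slopes statistically. The limit on what can be hidden produces the term $\sqrt{\sigma\eta L}$.

Carmon and Hinder (2024) introduced the price of adaptivity for convex problems. For nonconvex problems, restarts and grid search match high-probability guarantees of tuned SGD up to logarithms (Attia and Koren, 2024; Khaled and Jin, 2024; see also Zhao et al., 2026). Khaled and Jin also rule out matching the in-expectation guarantee when the parameters, including the noise bound, are only loosely known. Our lower bound holds when only $L$ is unknown.

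Our algorithm combines several known devices. Exponential step lengths make gradients unbiased for function differences (Zhang and Cutkosky, 2024). The update is a form of coin betting (Orabona and Pál, 2016) applied to hypergradients (Baydin et al., 2018). Zhuang et al. (2019) learn stepsizes from pairs of independent gradients when $L$ is known.

### 1.4 Future work

Our results concern the first visit to an approximate stationary point, with constant success probability. The matching upper bounds require small $\varepsilon$ and use its value. The dimension of our hard problems is finite but depends on the rule. We leave open the price in fixed dimension, and the price for methods with momentum or coordinatewise stepsizes.

### 1.5 Notation

Norms are Euclidean, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We identify $\mathbb R^d$ with a subspace of $\mathbb R^{d+1}$ by appending a zero.

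## 2 The limits of stepsize adaptation

Fix $\sigma,\varepsilon>0$ and take $x_0=0$. The class $\mathcal P(L,\Delta)$ consists of the problems, in any finite dimension, such that:

1. $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$;
2. $G_j=G(x_j,\xi_j)$, where the $\xi_j$ are independent and identically distributed;
3. $\mathbb E\,G(x,\xi)=\nabla F(x)$ and $\mathbb E\|G(x,\xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

A *stepsize rule* chooses $h_j\ge0$ as a measurable function of $G_0,\dots,G_j$ and an independent random seed. One rule serves all dimensions. It may skip steps, clip, normalize or run statistical tests.

Let $T=\min\{j:\|\nabla F(x_j)\|^2\le\varepsilon\}$. For a given rule, let $N(L,\Delta)$ be the least integer $N$ such that $\mathbb P(T\le N)\ge3/4$ throughout $\mathcal P(L,\Delta)$, or $\infty$ if there is none. The rate constant of the rule is
$$Q(L,\Delta)=\varepsilon\sqrt{N(L,\Delta)}/\sigma .$$

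**Theorem 2.1 (lower bounds for every stepsize rule).** *There is a universal $c>0$ such that the following hold for every rule, all $0<L_0\le L$ and all $\varepsilon\le c\sigma^2$.*

*(1) If $\varepsilon\le cL_0\Delta$ and $Q(L_0,\Delta)\le\Delta/\eta$, then*
$$Q(L,\Delta)\ge c\Big(\sqrt{L\Delta}+\min\{\eta L,\sqrt{\sigma\eta L}\}\Big).$$

*(2) Let $m\ge1$ and $R\ge2$ be integers, and put $\Delta_l=R^l\Delta_0$. If $L\Delta_0\ge m\sigma^2$ and $\varepsilon\le cL_0\Delta_m$, then*
$$Q(L_0,\Delta_m)^2\ge c\,m\sigma^2\qquad\text{or}\qquad Q(L,\Delta_l)^2\ge cR\,L\Delta_l\ \text{ for some }0\le l<m.$$

*All problems used in the proof have bounded gradient and satisfy $\|G-\nabla F\|\le\sigma$ surely.*

The idea behind (1) is as follows. To descend a linear slope in $N_0$ noisy steps, the rule must travel a path of length about $\eta\sqrt{N_0}$. We build a function that rises in proportion to the length travelled. Smoothness permits a rise of about $L\eta/\sqrt{N_0}$ per unit length, and a rise below $\sigma/\sqrt{N_0}$ cannot be detected in time. The iterates therefore climb to height $H\asymp\min\{L\eta^2,\sigma\eta\}$. Coming down costs order $LH\sigma^2/\varepsilon^2$ steps.

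For the upper bounds, fix $L_1>0$, assume $\varepsilon\le\sigma^2$, and set
$$\lambda=\frac{16\sigma^2}{\sqrt\varepsilon},\qquad \alpha=\frac1{4\lambda^2},\qquad \bar h=\frac{\sigma}{\lambda L_1}.$$
Let $\pi$ be the projection onto the ball of radius $\lambda$ about the origin.

> **Algorithm 1.** Set $W_0=\sigma\eta$. In round $t=0,1,\dots$:
>
> 1. Put $h_t=\min\{\alpha W_t,\bar h\}$.
> 2. Draw two gradients $G',G$ at $x_t$, and draw $\theta\sim\mathrm{Exp}(1)$.
> 3. Put $x_{t+1}=x_t-\theta h_t\pi(G)$.
> 4. Draw $G''$ at $x_{t+1}$ and put $Y_t=\langle G''-\tfrac12G',\pi(G)\rangle$.
> 5. Put $W_{t+1}=\max\{W_t+h_tY_t,\ W_t/2\}$.

Each round consists of three iterations of (1), two with stepsize zero, so this is a stepsize rule. The quantity $h_tY_t$ is an unbiased estimate of the expected slack in an Armijo condition. The algorithm accumulates this evidence over many rounds.

**Theorem 2.2 (matching rules).**

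*(1) For all $L\le L_1$ and all $\Delta$, Algorithm 1 satisfies*
$$Q(L,\Delta)^2\le C\Big[\Big(L+\frac{L_1\sqrt\varepsilon}{\sigma}\Big)(\Delta+\sigma\eta)+\sigma^2\log\Big(1+\frac{\Delta}{\sigma\eta}\Big)\Big].$$

*In the next two parts, $\varepsilon$ is sufficiently small in terms of $\Delta,\sigma,\eta,L_1$.*

*(2) There is a rule, depending on these parameters, such that for all $L\le L_1$,*
$$Q(L,\Delta)^2\le\begin{cases}C\Delta^2/\eta^2,& L\eta^2\le\Delta,\\ CL\big(\Delta+\min\{\eta^2L_1,\sigma\eta\}\big),& L\eta^2>\Delta.\end{cases}$$

*(3) For a suitable universal $C_0$, AdaGrad-Norm with $b_0=C_0\sigma^2/\sqrt\varepsilon$ has $Q(L,\Delta)\le C(\Delta/\eta+\eta L\log(1/\varepsilon))$ for all $L\le L_1$.*

Part (2) matches Theorem 2.1(1) at $L=L_1$ whenever $L_0\le\Delta/\eta^2\le L_1$.

In part (1), taking $L_1=\varepsilon^{-1/4}$ gives, for all $L$ and $\Delta$,
$$\limsup_{\varepsilon\to0}Q(L,\Delta)^2\le \kappa L(\Delta+\sigma\eta)+\sigma^2\phi(\Delta),\tag{3}$$
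with $\kappa=C$ and $\phi(\Delta)=C\log(1+\Delta/(\sigma\eta))$. Conversely, suppose that some family of rules satisfies (3) with $\kappa\ge1$ and a finite function $\phi$. Apply Theorem 2.1(2) with $\Delta_0=\sigma\eta$ and $R\ge3\kappa/c$. Its second alternative fails for large $L$ and small $\varepsilon$. Letting $L_0\to0$ then gives $\phi(R^m\sigma\eta)\ge cm$ for every $m$. Thus the term $\sigma^2/\sqrt N$, which part (3) removes from AdaGrad-Norm, is forced on every rule with the tuned dependence on $L\Delta$.

**Corollary 2.3 (the price of unknown smoothness).** *Fix $\Delta,\sigma>0$ and $0<L_0\le L_1$. For all sufficiently small $\varepsilon$,*
$$\inf_{\text{rules}}\ \sup_{L\in[L_0,L_1]}\frac{N(L,\Delta)}{L\Delta\sigma^2/\varepsilon^2}\ \asymp\ \Pi:=1+\min\Big\{\Big(\frac{L_1}{L_0}\Big)^{1/2},\Big(\frac{\sigma^2}{L_0\Delta}\Big)^{1/3}\Big\},$$
*with universal implied constants.*

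*Proof.* The ratio equals $Q(L,\Delta)^2/(L\Delta)$. For $P>0$ and $\eta^2=\Delta/(PL_0)$,
$$\frac{\min\{\eta^2L_1,\sigma\eta\}}{\Delta}=\min\Big\{\frac{L_1}{PL_0},\Big(\frac{\sigma^2}{PL_0\Delta}\Big)^{1/2}\Big\}=:\mu(P).$$
If a rule has supremum $P<\infty$, Theorem 2.1(1) at $L=L_1$ gives $P\ge c(1+\mu(P))$. Hence $P\ge c\Pi$. Conversely, $\mu(\Pi)\le\Pi$, so Theorem 2.2(2) with $P=\Pi$ gives a rule with supremum at most $C\Pi$. ∎

By Theorem 2.2(3), AdaGrad-Norm with $\eta^2=\Delta/\sqrt{L_0L_1}$ has ratio $\sqrt{L_1/L_0}$ up to logarithms. It is therefore nearly optimal among all rules when $\sigma^2\ge L_0\Delta(L_1/L_0)^{3/2}$.

In contrast, restarting tuned SGD from $x_0$ with the guesses $L_0,2L_0,4L_0,\dots$ has a bounded ratio, because the run lengths grow geometrically. Stepsize adaptation is thus polynomially weaker than restarting.

## 3 Proof of Theorem 2.1

Subsection 3.1 constructs a smooth "odometer", which records distance travelled while keeping its gradient bounded. Subsection 3.2 builds the hard problems from two odometers.

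### 3.1 Ingredients

Let $E$ be the set of real sequences $y=(y_0,y_1,\dots)$ that admit a *chain* of integers $0=p_0<\dots<p_r$, $r\ge1$, with the following properties. Write $n_l=p_{l+1}-p_l$ for $l<r$, and $n_r=n_{r+1}=0$. We require that $y$ vanish off the chain, that $\lfloor|y_{p_l}|\rfloor=n_l$ for $l\in\{r-1,r\}$, and that
$$n_l-\tfrac12n_{l+1}\le|y_{p_l}|\le n_l+1+\tfrac12n_{l+1}\qquad(0\le l\le r).\tag{4}$$

The last two indices are determined by $y$. Indeed, $i=p_{r-1}$ is the last index with $|y_i|\ge1$, and $k=p_r=i+\lfloor|y_i|\rfloor$. We call $k=k(y)$ the *reading*. The unit vector $e_0$ belongs to $E$ and has reading 1.

Let $a=1$ if the fractional part of $|y_i|$ lies in $(1/3,2/3)$, and $a=0$ otherwise. A *move of length $s\ge0$* replaces $y$ by $y+s\mathbf d$, where
$$\mathbf d=\pm e_k\pm\tfrac a6e_i\tag{5}$$
with any choice of the two signs.

**Lemma 3.1 (odometer).** *A move of length $s$ keeps $y$ in $E$ and raises the reading by at least $(s-2)_+$.*

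*Moreover, there is a universal $A\ge1$ such that, for each integer threshold $k_*\ge0$, there are a function $\psi$ and a vector field $v$ on $E$ satisfying:*

*(a) $(k-k_*-1)_+\le\psi\le(k-k_*)_+$ and $\psi(e_0)=0$;*

*(b) $v\in\operatorname{span}\{e_k,ae_i\}$, $\|v\|\le A$ and $\|v\|^2\le A\psi$;*

*(c) for $y,\tilde y\in E$ at distance $D$,*
$$|\psi(\tilde y)-\psi(y)-\langle v(y),\tilde y-y\rangle|\le AD^2,\qquad\|v(\tilde y)-v(y)\|\le AD.$$

*Proof.* **Moves.** Let $y^+$ be the new point and $\nu=\lfloor|y_k^+|\rfloor$. Since $|y_k|<1$, we have $s<\nu+2$.

If $\nu=0$, then $y_i$ changes by less than $1/3$, and only when $a=1$. So $\lfloor|y_i|\rfloor$ is unchanged and the same chain works. If $\nu\ge1$, append $k+\nu$ to the chain. Coordinate $i$ changes by at most $(\nu+2)/6\le\nu/2$, so (4) persists. In both cases the reading rises by $\nu$.

**Comparing readings.** We claim that
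$$|k(y)-k(\tilde y)|\le1+3D+4D^2.\tag{6}$$
Let $p_l=\tilde p_{\tilde l}$ be the largest common element of the two chains, and put $S^2=\sum_{q>l}n_q^2$. The point $\tilde y$ vanishes at $p_q$ for $q>l$. The left inequality in (4) and the triangle inequality therefore give $S\le D+S/2$. Thus $S\le2D$, and likewise $\tilde S\le2D$.

At the common index, (4) gives $n_l-\tilde n_{\tilde l}\le D+1+(S+\tilde S)/2\le1+3D$. The $n_q$ are integers, so $\sum_{q>l}n_q\le S^2\le4D^2$. Adding these bounds, and then exchanging the two points, proves (6).

**Definition of $\psi$ and $v$.** Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/3]$ and to 0 on $[2/3,\infty)$. For $y\in E$ with indices $(i,k)$, define
$$B_y(x)=\beta(|x_k|)\,\beta(|x_i|-k+i),\qquad \Psi_y=\begin{cases}k-k_*-B_y,&k>k_*,\\0,&k\le k_*.\end{cases}$$
Set $\psi(y)=\Psi_y(y)$ and $v(y)=\nabla\Psi_y(y)$.

The functions $\Psi_y$ are smooth and nonnegative, with uniformly bounded first and second derivatives. Hence $\|\nabla\Psi_y\|^2\le C\Psi_y$. Since $\beta'$ vanishes outside $(1/3,2/3)$, (a) and (b) follow.

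**Proof of (c).** For $D\ge1/3$, use (a), (b) and (6). For $D<1/3$, Taylor's theorem reduces the claim to showing that $\Psi_y=\Psi_{\tilde y}$ near both points. This is clear if the points have the same indices. Otherwise, by symmetry, there are two cases:

- $i=\tilde i$ and $k<\tilde k$;
- $i<\tilde i$, in which case $|y_{\tilde i}|>2/3$ forces $\tilde i=k$.

In both cases $\tilde k=k+1$ and $|y_{\tilde i}|<\tilde k-\tilde i\le|\tilde y_{\tilde i}|$. Also $y_{\tilde k}=0$. Thus, near both points, $|x_{\tilde i}|$ is within $1/3$ of $\tilde k-\tilde i$, and $|x_{\tilde k}|<1/3$. It follows that $B_{\tilde y}=1$ there. The product $B_y$ contains the factor $\beta(|x_{\tilde i}|-k+\tilde i)$, which vanishes there. Hence $\Psi_y=\Psi_{\tilde y}=(k-k_*)_+$ near both points. ∎

The next lemma uses the convex envelope construction of Azagra, Le Gruyer and Mudarra (2018). We include a proof because we also need bounds on the extension.

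**Lemma 3.2 (extension).** *Let $f$ and $g$ be a bounded function and a bounded vector field on a nonempty set $X\subset\mathbb R^d$. Suppose that $f-\|g\|^2/(2L)\ge-\Delta$, and that for $x,\tilde x\in X$,*
$$|f(\tilde x)-f(x)-\langle g(x),\tilde x-x\rangle|\le\tfrac L8\|\tilde x-x\|^2,\qquad\|g(\tilde x)-g(x)\|\le\tfrac L8\|\tilde x-x\|.$$
*Then some $F\ge-\Delta$ on $\mathbb R^d$, with bounded and $L$-Lipschitz gradient, has $F=f$ and $\nabla F=g$ on $X$.*

*Proof.* Put $q_x^\pm(u)=f(x)+\langle g(x),u-x\rangle\pm\frac L2\|u-x\|^2$. With $r=\|u-x\|$ and $\tilde r=\|u-\tilde x\|$, the hypotheses give
$$q^-_{\tilde x}(u)-q^+_x(u)\le\tfrac L4(r+\tilde r)^2-\tfrac L2(r^2+\tilde r^2)\le0.$$
Choose a constant $B\ge0$ above all the $q^-_x$. Let $\mathcal Q$ consist of all $q_x^+$ and all functions $B+\frac L2\|\cdot-u\|^2$, $u\in\mathbb R^d$. Each member of $\mathcal Q$ lies above $-\Delta$ and above every $q_x^-$.

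Let $U$ be the closed convex envelope of $\inf_{q\in\mathcal Q}q+\frac L2\|\cdot\|^2$. Its conjugate is a finite-valued supremum of quadratics with Hessian $I/(2L)$, so it is $1/(2L)$-strongly convex. Hence $\nabla U$ is $2L$-Lipschitz. By cocoercivity, $F=U-\frac L2\|\cdot\|^2$ has an $L$-Lipschitz gradient.

Both $q^-_x+\frac L2\|\cdot\|^2$ and $-\Delta+\frac L2\|\cdot\|^2$ are convex minorants of the function being enveloped. Therefore $q_x^-\le F\le q_x^+$ and $-\Delta\le F\le B$. The first pair of inequalities gives interpolation. The second gives $\|\nabla F\|^2\le2L(B+\Delta)$. ∎

### 3.2 Main proof

Write $x=(z,u,u')$, where $z$ is a scalar and $u,u'$ are finitely supported sequences with interleaved coordinates. For a parameter $\rho>0$, put
$$\omega=\sqrt{2\varepsilon},\qquad w=\frac{\sigma\rho}{8\varepsilon},\qquad y=e_0+u/w.$$
Let $\mathbb P_0$ be the law of the run when the rule receives $G=(-\omega,\frac\sigma4\mathbf d,0)$, with independent fair signs in (5).

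A step of size $h$ makes a move of length $s=2\varepsilon h/\rho$ and raises $\omega z$ by $\rho s$. By Lemma 3.1, the reading $k_j$ at time $j$ is nondecreasing and satisfies
$$\omega z_j\le\rho\,(k_j-1+2j).\tag{7}$$

**Lemma 3.3 (a fast rule advances the odometer).** *If $\varepsilon\le L_0\Delta/2$ and $N(L_0,\Delta)\le N_0$ for an integer $N_0$, then $\mathbb P_0\big(k_{N_0}>\Delta/(2\rho)-2N_0\big)\ge3/4$.*

*Proof.* Let $F$ depend only on $z$. Its derivative is $-\omega$ while $\omega z\le\Delta/2$, then increases at rate $L_0$ to zero, and stays zero. The gap is $\Delta/2+\varepsilon/L_0\le\Delta$.

Keep only the coordinates of $u,u'$ with index at most $\bar k$. Add the noise $\frac\sigma4\mathbf d$ to the $u$-component of the gradient when $y\in E$ and $k(y)\le\bar k$. The run on this problem follows $\mathbb P_0$, with $\|\nabla F\|^2=2\varepsilon$, until $\omega z>\Delta/2$ or $k>\bar k$. Hence
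$$3/4\le\mathbb P_0(\omega z_{N_0}>\Delta/2)+\mathbb P_0(k_{N_0}>\bar k).$$
Let $\bar k\to\infty$ and apply (7). ∎

**Lemma 3.4 (advancing quickly is costly).** *Let $c_0=1/(192A)$ and $\varepsilon\le\frac12\min\{L\Delta,c_0\sigma^2\}$. Then $Q(L,\Delta)^2\ge cL\Delta$.*

*Suppose further that $\delta>0$ and integers $k_*\ge0$ and $K,n,N_0\ge1$ satisfy*
$$4\rho\le\delta\le c_0\min\{Lw^2,\sigma w/\sqrt n\},\qquad\rho(k_*+2N_0)\le\Delta/2.\tag{8}$$
*Let $J_*$ and $J$ be the first times that the reading exceeds $k_*$ and $k_*+K$, respectively. If $\mathcal A=\{J\le\min(N_0,J_*+n)\}$ has $\mathbb P_0(\mathcal A)\ge1/2$, then $Q(L,\Delta)^2\ge cL\delta K$.*

*Proof.* We begin with the second assertion.

**The function.** Take $\psi,v$ from Lemma 3.1 with threshold $k_*$, and $\psi',v'$ with threshold 0. The second odometer uses
$$\rho'=\frac{1024A\varepsilon^2}{\sigma^2L},\qquad w'=\frac{\sigma\rho'}{8\varepsilon},\qquad y'=e_0+u'/w',$$
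so that $2\rho'=Lw'^2/(8A)$. For $y,y'\in E$, define
$$f=-\omega z+\delta\psi(y)+2\rho'\psi'(y'),\qquad g=\Big(-\omega,\ \frac{\delta v(y)}{w},\ \frac{2\rho'v'(y')}{w'}\Big),$$
$$V=-\omega z+\tfrac\delta2\psi(y)+\rho'\psi'(y').$$
Let $X$ be the set where $y,y'\in E$, both readings are at most $\bar k$, $z\ge0$ and $V\ge-\Delta/2$. It is a bounded subset of a finite-dimensional space. It contains $0$, and $f(0)=0$.

By Lemma 3.1(c) and (8), $f$ and $g$ satisfy the two smoothness conditions of Lemma 3.2. By Lemma 3.1(b),
$$f-\|g\|^2/(2L)\ge V-\varepsilon/L\ge-\Delta\quad\text{on }X.$$
Let $F$ be the resulting extension. It has gap at most $\Delta$, and $\|\nabla F\|^2\ge2\varepsilon$ on $X$.

**The oracle.** Off $X$, return $\nabla F$. On $X$, return the following three components.

- The $z$-component is $-\omega$.
- The $u$-component is $\frac\sigma4\mathbf d(y)$, with independent signs biased so that its mean is $\delta v/w$.
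- The $u'$-component is exactly $2\rho'v'/w'$ while $k(y)\le k_*+K$. Otherwise it is $\frac\sigma4\mathbf d(y')$, with signs biased to have that mean.

Such signs exist by Lemma 3.1(b). For the first odometer, their means have magnitude at most $24A\delta/(\sigma w)\le1/(8\sqrt n)$. For the second, the bound is $384A\varepsilon/\sigma^2\le1$. The noise has norm at most $2\sqrt2\cdot\frac\sigma4\sqrt{37/36}<\sigma$. So the problem belongs to $\mathcal P(L,\Delta)$.

Let $\mathbb P_1$ be the law of the run when these three formulas are used forever, ignoring the constraints on $V$ and $\bar k$. This law does not depend on $\bar k$, and the actual run follows it until leaving $X$. Inequality (7) also holds under $\mathbb P_1$.

**The rule does not notice in time.** The event $\mathcal A$ is determined by the seed and by the gradients drawn before time $\min(J,N_0,J_*+n)$. During this period $y'=e_0$, so the $u'$-component vanishes under both laws. Before time $J_*$ we also have $v=0$.

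Thus the conditional laws differ in at most $2n$ signs. A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. By the chain rule, the divergence between the stopped runs is at most $2n/(64n)=1/32$. Pinsker's inequality gives $\mathbb P_1(\mathcal A)\ge1/2-1/8=3/8$.

**The descent is slow.** Let subscripts denote values at time $j$. On $\mathcal A$, inequalities (7), (8) and Lemma 3.1(a) give, for every $j$,
$$\omega z_{\min(j,J)}\le\rho(k_j-1+2N_0)\le\tfrac\delta4\psi_j+\Delta/2.$$
Hence $V_j\ge-\Delta/2$ for $j\le J$.

For $j>J$ we have $\psi_j\ge K$. Applying (7) to the second odometer, which starts at time $J$, gives $\omega(z_j-z_J)\le\rho'\psi'_j+2\rho'j$. Therefore
$$V_j\ge\delta K/4-\Delta/2-2\rho'j.$$
So on $\mathcal A$ we have $V_j\ge-\Delta/2$ for all $j\le N:=\lfloor\delta K/(8\rho')\rfloor$.

Choose $\bar k$ so large that, with $\mathbb P_1$-probability at least $15/16$, both readings at time $N$ are at most $\bar k$. Then $x_0,\dots,x_N\in X$ with probability at least $5/16>1/4$. It follows that $N(L,\Delta)>\delta K/(8\rho')$, which is the second assertion.

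For the first assertion, use the same construction with $\delta=k_*=K=0$. Then $J=0$ and $V_j\ge-2\rho'j$ surely. Hence $N(L,\Delta)>\Delta/(4\rho')$. ∎

#### 3.2.1 Finishing the proof of the first bound

Let $N_0=N(L_0,\Delta)$. The problem in Lemma 3.3 shows that $N_0\ge1$. The conclusion is increasing in $\eta$, so we may assume $\eta=\sigma\Delta/(\varepsilon\sqrt{N_0})$. Choose
$$\rho=\frac{\Delta}{8N_0},\qquad k_*=0,\qquad K=n=N_0,\qquad\text{so that}\qquad w=\frac{\eta}{64\sqrt{N_0}}.$$
By Lemma 3.3, $k_{N_0}>2N_0$ with $\mathbb P_0$-probability at least $3/4$. Hence $\mathbb P_0(\mathcal A)\ge3/4$. Let $\delta$ equal its upper bound in (8). Then
$$\delta K=c_0\min\{L\eta^2/4096,\ \sigma\eta/64\}.$$
If $\delta\ge4\rho$, Lemma 3.4 gives $Q(L,\Delta)^2\ge cL\max\{\Delta,\delta K\}$. Otherwise $\delta K<\Delta/2$, and the first assertion of that lemma gives the same bound. ∎

#### 3.2.2 Finishing the proof of the second bound

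Put $n_0=\lfloor(c_0\sigma^2/(64\varepsilon))^2\rfloor\ge1$ and $N_0=mn_0$. If $N(L_0,\Delta_m)>N_0$, the first alternative holds.

Otherwise take $\rho=\Delta_0/(8N_0)$ and $K_l=2N_0R^l$. Lemma 3.3 gives $\mathbb P_0(k_{N_0}>K_m)\ge3/4$.

The $m$ intervals $(K_l,K_{l+1}]$, $0\le l<m$, are disjoint. For one of them, the expected number of times $j<N_0$ with $k_j$ in the interval is therefore at most $n_0$. By Markov's inequality, this number exceeds $4n_0$ with probability at most $1/4$. For that $l$, choose
$$k_*=K_l,\qquad K=K_{l+1}-K_l,\qquad n=4n_0,\qquad\delta=4\rho.$$
Then $\mathbb P_0(\mathcal A)\ge1/2$. Condition (8) holds with $\Delta=\Delta_l$, because $\rho(K_l+2N_0)\le\Delta_l/2$ and
$$\frac{c_0Lw^2}{4\rho}=\frac{c_0L\Delta_0\sigma^2}{2048\,\varepsilon^2mn_0}\ge1,\qquad\frac{c_0\sigma w}{4\rho\sqrt n}=\frac{c_0\sigma^2}{64\,\varepsilon\sqrt{n_0}}\ge1.$$
Since $\delta K=(R-1)\Delta_l$, Lemma 3.4 gives the second alternative. ∎

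## 4 Proof of Theorem 2.2

### 4.1 Lemmas

We need one estimate for a single round, and two scalar inequalities. Write $F^*=\inf F$.

**Lemma 4.1.** *Let $L\le L_1$. Run lines 2–4 of Algorithm 1 with $0<h\le\bar h$, from a point $x$ whose gradient $g$ satisfies $\|g\|^2>\varepsilon$. Denote the outputs by $x^+$ and $Y$, and put $B=\min\{\|g\|,\lambda\}^2\in[\varepsilon,\lambda^2]$. Then:*

*(a) $F(x)-\mathbb EF(x^+)\ge hB/2-Lh^2\sigma^2$;*

*(b) $F(x)-\mathbb EF(x^+)\ge h\,\mathbb EY+\frac38hB$;*

*(c) $Y\ge B/2+\zeta$ for a random variable $\zeta$ satisfying*
$$\mathbb E\zeta\ge-\tfrac3{16}B-Lh\sigma^2,\qquad\mathbb E\zeta^2\le16\sigma^2(B+\sigma^2)\le\lambda^2B/8.$$

*Proof.* Write $U=\pi(G)$ and $g^+=\nabla F(x^+)$. Define
$$a=\langle g,\pi(g)\rangle\ge B,\qquad e_1=\mathbb E\langle g,U-\pi(g)\rangle,\qquad e_2=\mathbb E\langle g^+-g,U\rangle.$$
We have $\mathbb E\|U\|^2\le B+\sigma^2$ and $Lh\le\sigma/\lambda\le1/16$. Hence $|e_2|\le B/16+Lh\sigma^2$.

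Next,
$$\|g\|\,\|U-\pi(g)\|\le2\sqrt B\,\|G-g\|.\tag{9}$$
For $\|g\|\le\lambda$, this holds because $\pi$ is nonexpansive. Otherwise, put $M=\max\{\lambda,\|G\|\}$. Then $|M-\|g\||\le\|G-g\|$, and (9) follows from
$$\|g\|(U-\pi(g))=\lambda(G-g)+\lambda(\|g\|-M)G/M.$$

We claim that $|e_1|\le B/4$. If $\|g\|\ge\lambda/2$, then $\sqrt B\ge8\sigma$, and (9) gives the claim. If $\|g\|<\lambda/2$, it follows from
$$\|\mathbb EU-g\|\le\mathbb E(\|G-g\|-\lambda/2)_+\le\sigma^2/(2\lambda)=\sqrt\varepsilon/32.$$

Integration by parts against the exponential density gives
$$F(x)-\mathbb EF(x^+)=h\,\mathbb E\langle g^+,U\rangle=h(a+e_1+e_2).$$
Also $\mathbb EY=(a+e_1)/2+e_2$. These two identities give (a) and (b). With $\zeta=Y-a/2$, they also give the bound on $\mathbb E\zeta$.

Finally,
$$\zeta=\langle G''-g^+,U\rangle+\langle g^+-g,U\rangle-\tfrac12\langle G'-g,U\rangle+\tfrac12\langle g,U-\pi(g)\rangle.$$
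Use the conditional variance bound, the inequality $\|g^+-g\|\le\theta\sigma$, and (9). The four terms have $L^2$ norms at most $1,\sqrt2,\frac12,1$ times $\sigma\sqrt{B+\sigma^2}$, respectively. These coefficients sum to less than 4. The last inequality in (c) uses $\varepsilon\le\min\{B,\sigma^2\}$. ∎

**Lemma 4.2.** *For all real $s$,*
$$\max\{1+s,\tfrac12\}\le1+s+\tfrac12(-s)_+^2,\qquad\log\max\{1+s,\tfrac12\}\ge s-s^2.$$

*Proof.* For $s\ge-1/2$, the first is immediate and the second is the usual bound on $\log(1+s)$. For $s<-1/2$, use $(1+s)^2\ge0$ and $s-s^2<-3/4<-\log2$. ∎

### 4.2 Main proof

**Part (1).** Let $\tau$ be the first round with $\|\nabla F(x_\tau)\|^2\le\varepsilon$, so that $T\le3\tau$. Let $\mathbb E_t$ denote expectation conditional on the history before round $t$. Fix $t<\tau$ and put $r_t=h_t/W_t\le\alpha$.

Lemmas 4.1(c) and 4.2 give $\mathbb E_tW_{t+1}\le W_t+h_t\mathbb E_tY_t+h_tB_t/64$. Combining this with Lemma 4.1(b),
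$$\mathbb E_t[F(x_{t+1})+W_{t+1}]\le F(x_t)+W_t-\varepsilon h_t/3.$$
For $\tau_n=\min(\tau,n)$, summation yields
$$\mathbb EW_{\tau_n}\le\Delta+W_0,\qquad\mathbb E\sum_{t<\tau_n}h_t\le3(\Delta+W_0)/\varepsilon.\tag{10}$$

Now put $Z_t=B_t/2+\zeta_t\le Y_t$. By Lemma 4.1(c), $\mathbb E_tZ_t\ge\frac5{16}B_t-Lh_t\sigma^2$ and $\mathbb E_tZ_t^2\le\frac34\lambda^2B_t$. Monotonicity and Lemma 4.2 give
$$\mathbb E_t\log\frac{W_{t+1}}{W_t}\ge r_t\Big(\frac{B_t}8-Lh_t\sigma^2\Big)\ge\alpha\Big(\frac\varepsilon8-\frac{\varepsilon h_t}{8\bar h}-Lh_t\sigma^2\Big).$$
The last step uses $\alpha(1-h_t/\bar h)\le r_t\le\alpha$.

Sum over $t<\tau_n$, apply Jensen's inequality and (10), and let $n\to\infty$. This gives
$$\frac\varepsilon8\,\mathbb E\tau\le\frac{1024\sigma^4}{\varepsilon}\log\Big(1+\frac{\Delta}{W_0}\Big)+\big(L\sigma^2+2\sigma L_1\sqrt\varepsilon\big)\frac{3(\Delta+W_0)}{\varepsilon}.\tag{11}$$
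Markov's inequality proves part (1).

**Part (2).** The rule has two phases. Set
$$n=\big\lceil(32\sigma\Delta/(\varepsilon\eta))^2\big\rceil,\qquad h=\frac{\eta}{\sigma\sqrt n}.$$
Then $nh^2\sigma^2=\eta^2$ and $nh\varepsilon\ge32\Delta$. Also $h=O(\varepsilon)$, so $h\le\bar h$ for small $\varepsilon$.

The first phase repeats lines 2–4 with this fixed $h$ and tracks $M_t=\sum_{s<t}hY_s$. It ends after $n$ rounds, or earlier if the *alarm* $M_t<-(\Delta+20\sigma\eta)$ occurs. Let $\nu$ be the minimum of $\tau$ and the end of this phase.

By Lemma 4.1(a),
$$\mathbb E[F(x_\nu)-F^*]+\frac h2\,\mathbb E\sum_{t<\nu}B_t\le\Delta+L\eta^2.\tag{12}$$
Together with Lemma 4.1(c), this gives, for small $\varepsilon$,
$$\mathbb E\sum_{t<\nu}h^2\zeta_t^2\le16\sigma^2\eta^2+32h\sigma^2(\Delta+L_1\eta^2)\le25\sigma^2\eta^2.\tag{13}$$

*Suppose $L\eta^2\le\Delta$.* For $t\le\nu$, Lemma 4.1(c) gives
$$M_t\ge\sum_{s<t}h(\zeta_s-\mathbb E_s\zeta_s)-\Delta.$$
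By (13) and the maximal inequality for martingales, the alarm occurs by time $\nu$ with probability at most $1/16$. By (12), $\mathbb P(\nu=n)\le4\Delta/(nh\varepsilon)\le1/8$. Thus $\mathbb P(T\le3n)\ge13/16$, which proves the first case.

*Suppose $L\eta^2>\Delta$.* The first phase costs at most $CL\Delta\sigma^2/\varepsilon^2$ iterations. No alarm occurs before $\nu$, so
$$-M_\nu\le\Delta+20\sigma\eta+\Big(\sum_{t<\nu}h^2\zeta_t^2\Big)^{1/2}.$$
Lemma 4.1(b) gives $\mathbb EF(x_\nu)\le F(x_0)-\mathbb EM_\nu$. Combining these facts with (12) and (13),
$$\Delta':=\mathbb E[F(x_\nu)-F^*]\le\min\{2L\eta^2,\ 2\Delta+25\sigma\eta\}.\tag{14}$$

The second phase starts from the current point and takes one of two forms.

If $\sigma\eta\le\eta^2L_1$, it runs Algorithm 1. For small $\varepsilon$ we have $L_1\sqrt\varepsilon/\sigma\le\Delta/\eta^2<L$. Apply (11) conditionally on the first phase, and use $\log(1+s)\le s$. The expected number of further iterations until $T$ is at most
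$$C\frac{\sigma^2}{\varepsilon^2}\Big[L(\Delta'+\sigma\eta)+\frac{\sigma\Delta'}{\eta}\Big]\le C\frac{\sigma^2}{\varepsilon^2}L(\Delta+\sigma\eta).$$
Here we used the second bound in (14) for the first term, and the first bound for the second.

If $\sigma\eta>\eta^2L_1$, it repeats lines 2–4 with $h'=\varepsilon/(4L_1\sigma^2)$, which is at most $\bar h$ for small $\varepsilon$. By Lemma 4.1(a), each round before $\tau$ lowers $F$ by at least $h'\varepsilon/4$ in expectation. The expected number of further rounds is at most $4\Delta'/(h'\varepsilon)\le32\sigma^2L\eta^2L_1/\varepsilon^2$.

Markov's inequality completes part (2).

**Part (3).** We follow the argument of Ward et al., with a second-order estimate of the bias. Put $g_j=\nabla F(x_j)$ and $\tilde b_j^2=b_j^2+\|g_j\|^2$.

The first-order Taylor remainder of $p\mapsto p/\|p\|$ under an increment $u$ is at most $C_1\|u\|^2/\|p\|^2$, for a universal $C_1$. This follows from the second derivative when $\|u\|\le\|p\|/2$, and from the triangle inequality otherwise. Apply it with $p=(g_j,b_j)$ and $u=(G_j-g_j,0)$, and take $C_0=2C_1$. For $j<T$,
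$$\Big\|\mathbb E_j\frac{G_j}{b_{j+1}}-\frac{g_j}{\tilde b_j}\Big\|\le\frac{C_1\sigma^2}{\tilde b_j^2}\le\frac{\|g_j\|}{2\tilde b_j}.$$

Let $q=\Delta/\eta+\eta L\log(1/\varepsilon)$ and $N=\lceil10^5\sigma^2q^2/\varepsilon^2\rceil$. Each step has length at most $\eta$, so $\|g_j\|\le\sqrt{2L\Delta}+j\eta L$. For small $\varepsilon$ we therefore have $\mathbb Eb_N^2/b_0^2\le\varepsilon^{-6}$, and also $b_0^2\le N\sigma^2$.

Smoothness and the inequality $\sum_{j<N}\|G_j\|^2/b_{j+1}^2\le\log(b_N^2/b_0^2)$ now give
$$\mathbb E\sum_{j<\min(T,N)}\frac{\|g_j\|^2}{2\tilde b_j}\le\frac\Delta\eta+\frac{\eta L}2\,\mathbb E\log\frac{b_N^2}{b_0^2}\le3q.$$
With probability at least $3/4$, the sum on the left is at most $24q$ and $\sum_{j<N}\|G_j-g_j\|^2\le8N\sigma^2$.

Suppose that $T>N$ on this event. Then $Z=\sum_{j<N}\|g_j\|^2\ge N\varepsilon$, and
$$48q\ge\frac{Z}{\sqrt{b_0^2+2Z+16N\sigma^2}}\ge\frac{N\varepsilon}{\sqrt{19N\sigma^2}}.$$
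This contradicts the choice of $N$, and proves part (3). ∎
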